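\documentclass{article}
\usepackage[a4paper, total={6.5in, 9in}]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amsthm,amssymb,xspace}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}

\newcommand{\linucb}{\textsc{LinUCB}\xspace}
\newcommand{\algo}{\textsc{LEADER}\xspace}
\newcommand{\hls}{\textsc{HLS}\xspace}
\newcommand{\X}{\mathcal{X}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Ev}{\mathcal{E}}
\newcommand{\EV}{\mathbb{E}}
\newcommand{\transp}{\mathsf{T}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Imm}{Im}
\DeclareMathOperator*{\argmax}{argmax}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{Proving Constant Regret in Linear Contextual Bandits\\
without Matrix Concentration}
\author{Claude}
\date{Autonomous unpublished manuscript}

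\begin{document}
\maketitle

\begin{abstract}
Optimistic algorithms for linear contextual bandits can stop making mistakes
after a finite time when the optimal features span the feature space.
\citet{papini2021leveraging} showed that their \algo algorithm matches the
regret bound of the best of $M$ realizable representations, and that its regret
is constant if one of them, or a suitable combination, has this property. Their
analysis and its successors bound the design matrix from below, using matrix
concentration and a count of the suboptimal pulls. In this paper, we give a
shorter proof that needs neither. We show that a mistake at round $n+1$ forces
the previous $n$ rounds to add, on average, a definite amount to the elliptical
potential, which is impossible for large $n$. The same argument covers both the
selection and the mixing of representations. It recovers the original regret
bounds with the same constants and confidence level, and it gives a smaller bound
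on the time of the last mistake.
\end{abstract}

\section{Introduction}

In a linear contextual bandit, a learner repeatedly sees a random context,
chooses an action, and collects a noisy reward whose mean is linear in known
features. When suboptimal actions lose at least $\Delta>0$, the regret of
\linucb after $n$ rounds is of order $\ln^2(n)/\Delta$
\citep{abbasi2011improved}. Some representations allow much more. If the features
of the optimal actions span the whole space (the \hls condition), then optimal
play is itself informative and the regret stays bounded
\citep{hao2020adaptive}. The main theorem of
\citet[Thm.~2]{papini2021leveraging} states that one algorithm, \algo, obtains
this guarantee from a list of $M$ representations without knowing which is good,
at a cost logarithmic in $M$. Their Thm.~3 extends it to lists in which each
representation is good on only part of the problem.

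The logarithmic part of these results follows from the usual analysis of
optimism. The work lies in showing that mistakes eventually stop. For this, the
original proof concentrates the empirical covariance of the optimal features
with the matrix Azuma inequality \citep{tropp2012user}, subtracts a correction
for the suboptimal pulls, and deduces that the smallest eigenvalue of the design
matrix grows linearly. Mixing needs a second argument, based on a
Kantorovich-type inequality, because that eigenvalue need no longer grow
linearly.

In this paper, we show that the elliptical potential, which is needed for the
logarithmic bound anyway, can do this work too. Our contributions are as follows.
\textbf{1)} We bound the time of the last mistake using the potential and one
scalar supermartingale. \textbf{2)} We derive both theorems from this single
lemma. The only results we cite in the proofs are the confidence sets that define
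the algorithm and Ville's inequality. \textbf{3)} We verify that our time to
constant regret never exceeds the one constructed in the original proof for an
\hls representation. Up to logarithms, it is linear in the inverse of the
relevant eigenvalue, rather than quadratic.

\textbf{Related work.}
The approach through the growth of the design matrix goes back to
\citet{hao2020adaptive}, and \citet{papini2021leveraging} made it quantitative.
It was later applied to linear MDPs \citep{papini2021reinforcement} and to general
no-regret algorithms equipped with a likelihood ratio test
\citep{tirinzoni2022scalable}. \citet{zhang2023provably} prove constant regret for
representation selection in bilinear MDPs, and \citet{tirinzoni2023complexity}
study when a mixing condition is necessary.

The closest technique to ours is that of \citet{zanette2021design}. They note
that the mean confidence width decreases with time, and they control its final
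value with a scalar martingale inequality and the elliptical potential. We borrow
this scheme. Their planner always plays the most uncertain action, so the width
they study is the one that enters the potential. This fails for the optimal
action under \algo, and the step we add is a round-by-round comparison between
the optimal and the played action. \citet{benyahmed2026linucb} also combine
optimism with a potential argument to show that the widths of \linucb shrink.
Our two preliminary lemmas are known, and we prove them for completeness.
Lem.~\ref{lem:potential} is a form of the elliptical potential lemma
(\citealp[Lem.~11]{abbasi2011improved}; see also
\citealp[Ex.~19.3]{lattimore2020bandit}), and Lem.~\ref{lem:optimism} is the
optimism argument of \citet[App.~E.1]{papini2021leveraging}.

\section{Preliminaries}\label{sec:preliminaries}

We work in the setting of \citet{papini2021leveraging}, with context space $\X$
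and finite action set $\A$. Let $\F_t$ be the history of the first $t$ rounds. In
round $t$, a context $x_t\sim\rho$ is drawn independently of $\F_{t-1}$. The
learner picks $a_t\in\A$ and observes $y_t=\mu(x_t,a_t)+\eta_t$, where $\eta_t$ is
$\sigma$-subgaussian given $\F_{t-1}$, $x_t$ and $a_t$. We write
$r_t=\max_a\mu(x_t,a)-\mu(x_t,a_t)$ and $R_n=\sum_{t=1}^n r_t$, and we call round
$t$ a \emph{mistake} if $r_t>0$. The minimum positive gap is $\Delta>0$ and the
maximum gap is $\Delta_{\max}$, so that $r_t\in\{0\}\cup[\Delta,\Delta_{\max}]$.

The learner is given $M$ \emph{realizable} representations
$\phi_i:\X\times\A\to\mathbb{R}^{d_i}$. That is,
$\mu(x,a)=\langle\phi_i(x,a),\theta_i^\star\rangle$ for an unknown
$\theta_i^\star$, with known bounds $\|\phi_i(x,a)\|_2\le L_i$ and
$\|\theta_i^\star\|_2\le S_i$. We keep the standing assumptions of the original
paper: all optimal actions of a context $x$ have the same feature vector
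$\phi_i^\star(x)$, and $\sigma$, $S_i$, $\Delta_{\max}$ and the regularizer
$\lambda$ are at least $1$. The guarantees hold with probability $1-2\delta$, so we
may take $\delta\in(0,1/2)$.

For each $i\in[M]$, \algo computes
\begin{align*}
V_{ti}&=\lambda I+\sum_{k<t}\phi_i(x_k,a_k)\phi_i(x_k,a_k)^\transp,
&\beta_{ti}&=\sigma\sqrt{2\ln(M/\delta)+\ln\det(V_{ti}/\lambda)}+\sqrt\lambda S_i,\\
\theta_{ti}&=V_{ti}^{-1}\sum_{k<t}\phi_i(x_k,a_k)y_k,
&U_{ti}(x,a)&=\langle\phi_i(x,a),\theta_{ti}\rangle
+\beta_{ti}\|\phi_i(x,a)\|_{V_{ti}^{-1}},
\end{align*}
where $\|v\|_V^2=v^\transp Vv$. It then plays
$a_t\in\argmax_a\min_i U_{ti}(x_t,a)$. For $M=1$ this is \linucb. We call
$\|\phi_i(x,a)\|_{V_{ti}^{-1}}$ the \emph{width} of $(x,a)$. We use the following
two results without proof.

\begin{proposition}[\citealp{abbasi2011improved}, Thm.~2]\label{prop:confidence}
For each $i\in[M]$ and any rule that chooses $a_t$ from the history and $x_t$,
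with probability at least $1-\delta/M$ we have
$\|\theta_{ti}-\theta_i^\star\|_{V_{ti}}\le\beta_{ti}$ for all $t\ge1$.
\end{proposition}

\begin{proposition}[\citealp{ville1939}]\label{prop:ville}
If $(Q_n)_{n\ge0}$ is a nonnegative supermartingale with $Q_0=1$, then
$\mathbb{P}(\exists n: Q_n\ge1/\alpha)\le\alpha$ for every $\alpha>0$.
\end{proposition}

Let $\G$ be the event that the inequalities of Prop.~\ref{prop:confidence} hold
for all $i$, so that $\mathbb{P}(\G)\ge1-\delta$. Finally, set
\[
c_i=16\lambda S_i^2\sigma^2,\qquad
\ell_i(n)=2\ln\Big(\frac M\delta\Big)+d_i\ln\Big(1+\frac{nL_i^2}{\lambda d_i}\Big).
\]
Since $\delta<1/2$, we have $\ell_i(n)\ge1$ for all $n\ge0$.

\section{\textit{Good} Representations and the Last Mistake}\label{sec:last}

Any representation is good on the context-action pairs whose features are
spanned by its optimal features. The two conditions of interest ask that these
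pairs exhaust the problem.

\begin{definition}[\citealp{hao2020adaptive,papini2021leveraging}]
Let
\[
\Sigma_i=\EV_{x\sim\rho}\big[\phi_i^\star(x)\phi_i^\star(x)^\transp\big],\qquad
Z_i=\{(x,a):\phi_i(x,a)\in\Imm(\Sigma_i)\}.
\]
Representation $\phi_i$ is \hls if $\Sigma_i$ is invertible, in which case
$Z_i=\X\times\A$. A family $(\phi_j)_{j\in J}$ is mixed-\hls if
$\bigcup_{j\in J}Z_j=\X\times\A$.
\end{definition}

Let $\lambda_i^+$ be the smallest nonzero eigenvalue of $\Sigma_i$ and let
$\kappa_i=L_i^2/\lambda_i^+$, with $\kappa_i=0$ if $\Sigma_i=0$. For an \hls
representation, $\lambda_i^+$ is the quantity $\lambda_{i,\mathrm{HLS}}$ of the
original paper. Our key lemma assumes neither condition.

\begin{lemma}\label{lem:last}
There is an event $\Ev$ of probability at least $1-\delta$ such that the following
holds on $\G\cap\Ev$ for all $i\in[M]$ and $n\ge1$. If round $n+1$ is a mistake and
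$(x_{n+1},a_{n+1})\in Z_i$, then
\begin{equation}\label{eq:last}
n\le2\kappa_i\,\ell_i(n)\Big(1+\frac{c_i\,\ell_i(n)}{\Delta^2}\Big).
\end{equation}
\end{lemma}

The right-hand side is $O(\ln^2n)$. Hence there is a least positive integer $T_i$
such that \eqref{eq:last} fails for all integers $n\ge T_i$. This time is
deterministic, and the lemma says that \emph{no mistake falls in $Z_i$ after round
$T_i$}. Solving \eqref{eq:last} gives (App.~\ref{app:explicit})
\begin{equation}\label{eq:explicit}
T_i\le1+A_i\,\ell_i(A_id_i^2)^2,\qquad\text{where}\quad
A_i=8\kappa_i\Big(1+\frac{c_i}{\Delta^2}\Big).
\end{equation}

\textbf{Proof sketch (full proof in App.~\ref{app:last}).}
Drop the index $i$ and let $p_t$ be the mean squared width of the optimal action
in round $t$. Every pair in $Z$ has squared width at most $\kappa p_t$. So the
squared width of the optimal action at $x_t$, divided by $\kappa p_t$, is a number
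$\xi_t\in[0,1]$ with conditional mean $1/\kappa$, and $\sum_{t\le n}\xi_t$ grows
linearly. By optimism, a mistake requires squared width at least $1/b$, where
$b=c\,\ell(n)/\Delta^2$. Widths only decrease, so a mistake in $Z$ at round $n+1$
gives $\kappa p_t\ge1/b$ for all $t\le n$. The action \emph{played} in round $t$
then has squared width at least $\xi_t/b$, whether or not it is optimal. The
elliptical potential now bounds $\sum_{t\le n}\xi_t$ by $(1+b)\ell(n)$.

\paragraph{Comparison with existing bounds.}
For an \hls representation, \citet{papini2021leveraging} define their time through
an inequality that guarantees zero regret in the next round. In
App.~\ref{app:comparison} we check that \eqref{eq:last} fails whenever their
inequality holds, for all values of the parameters. Thus $T_i$ is at most their
time. Their explicit bound, like that of \citet{tirinzoni2022scalable}, also
contains a term of order $\kappa_i^2$, whereas \eqref{eq:explicit} is linear in
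$\kappa_i$ up to logarithms.

\section{Representation Selection}\label{sec:selection}

Once mistakes stop, the logarithmic regret bound stops growing. Both theorems
below follow in this way from Lem.~\ref{lem:last} (proofs in
App.~\ref{app:theorems}).

\subsection{Selecting the Best Representation}

The first is the main theorem of \citet[Thm.~2]{papini2021leveraging}.

\begin{theorem}\label{thm:selection}
In the setting of Sec.~\ref{sec:preliminaries}, let $\tau_i=T_i$ if $\phi_i$ is
\hls and $\tau_i=+\infty$ otherwise. With probability at least $1-2\delta$, for all
$n\ge1$, the regret of \algo satisfies
\[
R_n\le\min_{i\in[M]}\Bigg\{\frac{32\lambda\Delta_{\max}^2S_i^2\sigma^2}{\Delta}
\bigg(2\ln\Big(\frac M\delta\Big)
+d_i\ln\Big(1+\frac{\min\{\tau_i,n\}L_i^2}{\lambda d_i}\Big)\bigg)^2\Bigg\}.
\]
\end{theorem}

The original statement has $\tau_i\propto(\lambda_i^+\Delta)^{-2}$. By
\eqref{eq:explicit}, ours scales as $(\lambda_i^+)^{-1}\Delta^{-2}$, with
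logarithms omitted in both cases. Taking $M=1$ gives constant regret for \linucb
with an \hls representation.

\subsection{Mixing Representations}

The second is their extension to mixed-\hls families
\citep[Thm.~3]{papini2021leveraging}, which is the case $J=[M]$ of the following.

\begin{theorem}\label{thm:mixing}
In the setting of Sec.~\ref{sec:preliminaries}, suppose that $(\phi_j)_{j\in J}$ is
mixed-\hls for some $J\subseteq[M]$, and let $\tau=\max_{j\in J}T_j<\infty$. With
probability at least $1-2\delta$, for all $n\ge1$, the regret of \algo satisfies
\[
R_n\le\min_{i\in[M]}\Bigg\{\frac{32\lambda\Delta_{\max}^2S_i^2\sigma^2}{\Delta}
\bigg(2\ln\Big(\frac M\delta\Big)
+d_i\ln\Big(1+\frac{\min\{\tau,n\}L_i^2}{\lambda d_i}\Big)\bigg)^2\Bigg\}.
\]
\end{theorem}

Only the representations needed to cover $\X\times\A$ affect $\tau$, while the
minimum ranges over all of them.

\subsection{Discussion}

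The proof dispenses with three parts of the original analysis. First, it uses no
matrix concentration, and hence none of the trace inequalities on which the
matrix Azuma and Chernoff bounds rest. The randomness of the contexts enters only
through a sum of $[0,1]$-valued variables with a known conditional mean. Second,
suboptimal pulls are not counted and subtracted. A mistake has a large width, so
it contributes to the potential at least as much as we require of an optimal
pull. Third, singular $\Sigma_i$ needs no separate argument, because we never bound
the design matrix from below in terms of $\Sigma_i$.\footnote{This also avoids a
gap in the arXiv version of \citet[App.~E.2]{papini2021leveraging}. There,
$V\succeq B$ is used to infer $v^\transp V^{-1}v\le v^\transp B^{-1}v$, where $B$ may
be indefinite and $v$ is spanned by eigenvectors of $B$ with positive eigenvalues.
The inference fails for
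$V=\left(\begin{smallmatrix}2&2\\2&3\end{smallmatrix}\right)$,
$B=\mathrm{diag}(1,-1)$ and $v=(1,0)^\transp$, where the two sides are $3/2$ and
$1$. Thm.~\ref{thm:mixing} confirms that their theorem is correct.}

On the other hand, our argument relies on the fact that mistakes have large
widths. The approach through the design matrix needs only a bound on the number
of mistakes, and so it also applies to algorithms that are not optimistic
\citep{tirinzoni2022scalable}.

\section{Conclusion}

We proved the selection and mixing guarantees of \algo by applying the elliptical
potential lemma twice: once to the squared regrets, and once to the normalized
squared widths of the optimal actions. We did not revisit the other results of
\citet{papini2021leveraging}, such as the margin bound or the necessity of \hls. It
would be interesting to know whether the same comparison simplifies the
constant-regret analysis of linear MDPs, where a mistake also changes the
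distribution of later states.

\appendix

\section{Constant Regret from the Elliptical Potential}\label{app:proofs}

Throughout the appendix we fix $i\in[M]$ and omit it from subscripts where
possible. We write $w_t=\|\phi(x_t,a_t)\|_{V_t^{-1}}^2$ for the squared width of the
played action.

\subsection{Preliminary Results}

We have $\det V_{t+1}=(1+w_t)\det V_t$ and $\tr V_{n+1}\le\lambda d+nL^2$. The AM--GM
inequality for the eigenvalues of $V_{n+1}$ therefore gives
\begin{equation}\label{eq:det}
\sum_{t=1}^n\ln(1+w_t)=\ln\det(V_{n+1}/\lambda)
\le d\ln\Big(1+\frac{nL^2}{\lambda d}\Big)=\ell(n)-2\ln(M/\delta).
\end{equation}

\begin{lemma}[Elliptical potential]\label{lem:potential}
Let $b\ge0$. If $z_t\le\min\{1,bw_t\}$ for all $t\le n$, then
\[
\sum_{t=1}^nz_t\le(1+b)\big(\ell(n)-2\ln(M/\delta)\big).
\]
\end{lemma}
\begin{proof}
Since $z_t+z_tw_t\le bw_t+w_t$, we have
$z_t\le(1+b)\frac{w_t}{1+w_t}\le(1+b)\ln(1+w_t)$. Now sum and use \eqref{eq:det}.
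\end{proof}

\begin{lemma}[Optimism]\label{lem:optimism}
On $\G$, we have $r_t^2\le c\,\ell(n)\,w_t$ for all $n\ge1$ and $t\le n+1$.
\end{lemma}
\begin{proof}
On $\G$, the Cauchy--Schwarz inequality gives
$0\le U_{tj}(x,a)-\mu(x,a)\le2\beta_{tj}\|\phi_j(x,a)\|_{V_{tj}^{-1}}$ for all
$j,x,a$. By the choice of $a_t$,
\[
\max_a\mu(x_t,a)\le\max_a\min_jU_{tj}(x_t,a)=\min_jU_{tj}(x_t,a_t)
\le\mu(x_t,a_t)+2\beta_t\sqrt{w_t}.
\]
Thus $r_t^2\le4\beta_t^2w_t$. By \eqref{eq:det} and $\lambda,S,\sigma,\ell(n)\ge1$, we
have $\beta_t\le\sigma\sqrt{\ell(n)}+\sqrt\lambda S\le2\sqrt\lambda S\sigma\sqrt{\ell(n)}$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:last}}\label{app:last}

If $\Sigma=0$, then pairs in $Z$ have zero width and Lem.~\ref{lem:optimism}
excludes any mistake in $Z$. So assume $\Sigma\ne0$, and let
\[
p_t=\tr(V_t^{-1}\Sigma)=\EV_{x\sim\rho}\Big[\|\phi^\star(x)\|_{V_t^{-1}}^2\Big].
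\]
This quantity is positive and $\F_{t-1}$-measurable. It is nonincreasing in $t$
because $V_{t+1}\succeq V_t\succ0$.

\paragraph{Step 1: widths in $Z$.}
Let $P$ be the orthogonal projector onto $\Imm(\Sigma)$. If $v\in\Imm(\Sigma)$ and
$\|v\|_2\le L$, then $vv^\transp\preceq L^2P\preceq\kappa\Sigma$, and so
\begin{equation}\label{eq:cover}
\|v\|_{V_t^{-1}}^2=\tr(V_t^{-1}vv^\transp)\le\kappa p_t.
\end{equation}
This applies to $v=\phi(x,a)$ for every $(x,a)\in Z$. It also applies almost surely
to $v=\phi^\star(x_t)$, since $\EV\|(I-P)\phi^\star(x_t)\|_2^2=\tr((I-P)\Sigma)=0$.

\paragraph{Step 2: a sum that grows linearly.}
Define
\[
\xi_t=\frac{\|\phi^\star(x_t)\|_{V_t^{-1}}^2}{\kappa p_t}.
\]
Then $\xi_t\in[0,1]$ almost surely by \eqref{eq:cover}, and
$\EV[\xi_t\mid\F_{t-1}]=1/\kappa$ because $x_t$ is independent of $\F_{t-1}$. Since
$e^{-z}\le1-z/2$ on $[0,1]$, we get
$\EV[e^{-\xi_t}\mid\F_{t-1}]\le1-\frac1{2\kappa}\le e^{-1/(2\kappa)}$. Hence
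$Q_n=\exp\big(\frac n{2\kappa}-\sum_{t\le n}\xi_t\big)$ is a supermartingale with
$Q_0=1$. By Prop.~\ref{prop:ville}, with probability at least $1-\delta/M$,
\begin{equation}\label{eq:linear}
\frac n{2\kappa}\le\sum_{t=1}^n\xi_t+\ln(M/\delta)\qquad\text{for all }n\ge1.
\end{equation}
Let $\Ev$ be the event that, for every representation with $\Sigma_i\neq0$, all
$\xi_t$ lie in $[0,1]$ and \eqref{eq:linear} holds. A union bound gives
$\mathbb{P}(\Ev)\ge1-\delta$.

\paragraph{Step 3: a late mistake keeps the sum small.}
On $\G\cap\Ev$, suppose that round $n+1$ is a mistake with
$(x_{n+1},a_{n+1})\in Z$, and let $b=c\,\ell(n)/\Delta^2$. By
Lem.~\ref{lem:optimism}, every mistake $t\le n+1$ satisfies $bw_t\ge1$. Applying
this to round $n+1$ and using \eqref{eq:cover},
\[
1\le bw_{n+1}\le b\kappa p_{n+1}\le b\kappa p_t\qquad\text{for all }t\le n.
\]
It follows that $\xi_t\le bw_t$ in every round $t\le n$:
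\begin{itemize}
\item if round $t$ is a mistake, then $\xi_t\le1\le bw_t$;
\item otherwise $\phi(x_t,a_t)=\phi^\star(x_t)$, and so
$\xi_t=w_t/(\kappa p_t)\le bw_t$.
\end{itemize}
Lem.~\ref{lem:potential} with $z_t=\xi_t$, together with \eqref{eq:linear}, gives
$n/(2\kappa)\le(1+b)\ell(n)$. This is \eqref{eq:last}. \qed

\subsection{Proof of Theorems~\ref{thm:selection} and~\ref{thm:mixing}}
\label{app:theorems}

We work on $\G\cap\Ev$, which has probability at least $1-2\delta$. By
Lem.~\ref{lem:optimism}, we may apply Lem.~\ref{lem:potential} with
$z_t=r_t^2/\Delta_{\max}^2$ and $b=c_i\ell_i(n)/\Delta_{\max}^2$. Since
$r_t\le r_t^2/\Delta$, we obtain for all $i\in[M]$ and $n\ge1$
\begin{equation}\label{eq:log}
R_n\le\frac1\Delta\sum_{t=1}^nr_t^2
\le\frac{\big(\Delta_{\max}^2+c_i\ell_i(n)\big)\ell_i(n)}{\Delta}
\le\frac{32\lambda\Delta_{\max}^2S_i^2\sigma^2}{\Delta}\,\ell_i(n)^2,
\end{equation}
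where the last step uses $u+v\le2uv$ for $u,v\ge1$.

Let $(\phi_j)_{j\in J}$ be mixed-\hls. Every played pair lies in $Z_j$ for some
$j\in J$, so by Lem.~\ref{lem:last} there is no mistake after round
$\tau=\max_{j\in J}T_j$. Thus $R_n=R_{\min\{\tau,n\}}$, and \eqref{eq:log} at time
$\min\{\tau,n\}$ proves Thm.~\ref{thm:mixing}.

If $\phi_i$ is \hls, the same reasoning with $J=\{i\}$ gives
$R_n=R_{\min\{\tau_i,n\}}$. If it is not, this identity is trivial because
$\tau_i=+\infty$. Applying \eqref{eq:log} at time $\min\{\tau_i,n\}$ for each $i$
proves Thm.~\ref{thm:selection}. \qed

\section{The Time to Constant Regret}

It remains to estimate $T$ and compare it with the original time. If $\Sigma=0$,
then $T=1$. Otherwise $\kappa\ge1$, since $\lambda^+\le\tr\Sigma\le L^2$. We also use
$\Delta\le2LS$, which follows from $|\mu(x,a)|\le LS$.

\subsection{An Explicit Bound}\label{app:explicit}

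Let $A=8\kappa(1+c/\Delta^2)$ and $m=Ad^2$. For every $n$ we have
$\ell(n)\le\ell(m)+d\sqrt{n/m}$. This is clear for $n\le m$, and for $n>m$ it follows
from $\ell(n)-\ell(m)\le d\ln(n/m)$ and $\ln y\le\sqrt y$. If $n$ satisfies
\eqref{eq:last}, then $4n\le A\,\ell(n)^2$ because $\ell(n)\ge1$. Therefore
\[
2\sqrt n\le\sqrt A\,\ell(n)\le\sqrt A\,\ell(m)+\sqrt n.
\]
So $n\le A\,\ell(m)^2$, which proves \eqref{eq:explicit}.

\subsection{Comparison with the Original Time}\label{app:comparison}

Let $\phi$ be \hls and write $\ell=\ell(n)$.
\citet[App.~C.2 and~E.1]{papini2021leveraging} take as $\tau_i$ a round from which
on
\begin{equation}\label{eq:original}
n\lambda^+>\frac{4L^2\big(\sigma\sqrt\ell+\sqrt\lambda S\big)^2}{\Delta^2}
+8L^2\sqrt{n\ln\frac{2dMn}\delta}
+\frac{2cL^2\Delta_{\max}^2\ell^2}{\Delta^2}-\lambda.
\end{equation}
The first term on the right is at least
$4L^2(\ell+\lambda S^2)/\Delta^2\ge4L^2\ell/\Delta^2+\lambda$. Dropping the second
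term and dividing by $L^2$, we see that \eqref{eq:original} implies
\[
\frac n\kappa>\frac{4\ell+2c\ell^2(\Delta_{\max}^2-1)+2c\ell^2}{\Delta^2}
\ge\frac{2\ell\Delta_{\max}^2+2c\ell^2}{\Delta^2}
\ge2\ell\Big(1+\frac{c\ell}{\Delta^2}\Big),
\]
where we used $c\ell\ge1$ and $\Delta_{\max}\ge\max\{1,\Delta\}$. Thus
\eqref{eq:last} fails whenever \eqref{eq:original} holds, and $T$ is at most the
original time. The regret bound is nondecreasing in $\tau_i$, so
Thm.~\ref{thm:selection} implies the original theorem.

Their Lem.~2 also reports a closed-form solution of \eqref{eq:original}. That
formula omits the factor $\Delta_{\max}^2$, so we compare with it for bounded gaps,
namely $\Delta^2\le c$, which holds whenever $\Delta\le4$. In this case
$8\le A\le256\kappa\lambda S^2\sigma^2/\Delta^2$. With
$u=\sqrt{\kappa d}\,LS\sigma/\Delta\ge1/2$ we have
$1+mL^2/(\lambda d)\le1+256u^2\le(17u)^2$, and so $\ell(m)\le2d\ln(17uM/\delta)$. By
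\eqref{eq:explicit},
\[
T\le\frac98A\,\ell(m)^2
\le\frac{1152\,d^2L^2S^2\sigma^2\lambda}{\lambda^+\Delta^2}
\ln^2\bigg(\frac{17\sqrt d\,L^2S\sigma M}{\sqrt{\lambda^+}\,\Delta\,\delta}\bigg).
\]
Their formula, at confidence level $\delta/M$, is a maximum of two terms. The first
is this expression with $384^2$ in place of $1152$ and $64d^2L^3\sqrt\lambda$ in
place of $17\sqrt d\,L^2$, so it is larger for $L\ge1$. The second, of order
$\kappa^2$, is no longer needed.

\end{document}
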